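# RETOUCH: Optimal Rates for Experience Selection in Transfer Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The REPAINT algorithm of Tao et al. (2021) transfers a teacher's sample only if its advantage exceeds a threshold. Its convergence theorem switches this selection off. At best, it gives $O(\epsilon^{-2})$ actor updates and $O(\epsilon^{-4})$ critic updates to bring the squared gradient below $\epsilon$. This work determines the optimal dependence on $\epsilon$ with selection switched on, under the same assumptions on the policy, teacher and features. Our algorithm makes $O(\epsilon^{-1})$ actor updates, and its guarantee refers to selection by the true advantages. In fixed dimension it needs $\tilde O(1/(\omega\epsilon))$ transitions in total if the threshold may move by $\omega\ge\epsilon$. If the threshold is fixed, it needs $\tilde O(\epsilon^{-2/(1+\alpha)})$, where $\alpha\in[0,1]$ is a margin exponent and $\alpha=0$ is always valid. We prove matching lower bounds for all learners.

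## 1. Introduction

A policy trained on one task can supply useful experience for another, but only part of that experience is worth learning from. REPAINT combines an on-policy update with an off-policy update on teacher samples, and discards the samples whose advantage is below a threshold $\zeta$.

The main theorem of Tao et al. (2021) bounds the number of actor updates by $K_\epsilon=O(\epsilon^{-1/l})$, with $l=\min\{a,1-a,b\}\le1/2$. Here the step size is $k^{-a}$, the critic error is assumed to decay as $k^{-b}$, and about $k$ critic updates precede the $k$-th actor update. The theorem assumes that no sample is discarded. Selection is hard to include because it is discontinuous: an arbitrarily small critic error can change the gradient by a constant.

We address this with REplay Transfer with Optimistic Undecided-sample CHoice (RETOUCH). There are four contributions. (1) We prove a rate that includes selection, for general smooth policies and any constant transfer weight, without assuming a critic rate. (2) Any fixed amount of freedom in the threshold gives total sample complexity $\tilde O(\epsilon^{-1})$. For a fixed threshold, the exponent $l\le1/2$ is replaced by $(1+\alpha)/2\ge1/2$, with the critic's samples now counted. (3) Both bounds are optimal up to logarithms in fixed dimension. (4) We show that some change to the REPAINT update is necessary, because its mean can stay away from zero at every parameter.

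## 2. Related Work: Rates for Stationary Policies

This section covers rates, all expressed for squared gradient norm $\epsilon$. The origins of our techniques are discussed in Section 4.

The analysis of REPAINT follows Kumar et al. (2019). Without selection, single-timescale actor-critic needs $O(\epsilon^{-2})$ samples (Olshevsky & Gharesifard, 2023), and variance reduction gives $O(\epsilon^{-3/2})$ independently of the dimension (Shen et al., 2019; Paczolay et al., 2026). Dimension-dependent rates $\tilde O(\epsilon^{-1})$ are known under Bellman completeness (Ni et al., 2022), and under bounded divergences between trajectory distributions (Montenegro et al., 2025). Ni et al. is the closest work. We need neither of these two conditions, and none of these results covers selection.

Keeping only positive advantages is the idea behind self-imitation (Oh et al., 2018). Mei & Osband (2026) study such gating for tabular policies with exact advantages, and show that it can fail when parameters are shared.

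Our objective is a difference of weakly convex functions. For that class, Hu et al. (2024) use $O(\epsilon^{-2})$ unbiased subgradients to find a nearly critical point. Such a guarantee concerns some subgradients at nearby points. Ours concerns every generalized gradient at the returned point, although the true advantages are never observed.

## 3. Background: Actor-Critic RL with a Teacher

The target task has a measurable state space, finitely many actions, possibly random rewards in $[0,1]$, initial distribution $\mu_0$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and write $x=(s,a)$. The student $\pi_\theta$, $\theta\in\mathbb R^d$, has score $\psi_\theta=\nabla\log\pi_\theta$, values $V^\theta,Q^\theta$, and advantage $A^\theta=Q^\theta-V^\theta$.

Let $\mu$ be the normalized discounted state distribution of the teacher $\pi_T$, following the convention of Kumar et al. (2019). Put $\nu=\mu\otimes\pi_T$ and $\rho_\theta=\pi_\theta/\pi_T$. For a transfer weight $\lambda>0$, define

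$$
J_{\rm rep}=(1-\gamma)\mathbb E_{\mu_0}V^\theta,\qquad
J_{\rm ins}=\mathbb E_\nu\big[\rho_\theta\max\{Q^\theta,V^\theta+\zeta\}\big],\qquad
J_\zeta=J_{\rm rep}+\lambda J_{\rm ins}. \tag{1}
$$

A discarded sample thus contributes only a baseline. For $\zeta=-2H$ nothing is discarded, and $J_{\rm ins}$ is the off-policy objective of Degris et al. (2012) on which the analysis of REPAINT is based.

An *exact selection* is a function $\sigma(x)\in[0,1]$ equal to $1$ where $A^\theta>\zeta$ and to $0$ where $A^\theta<\zeta$. Let $\partial J_\zeta(\theta)$ be the set of vectors

$$
G=\nabla J_{\rm rep}+\lambda\,\mathbb E_\nu\Big[\rho_\theta\big(\sigma(A^\theta-\zeta)\psi_\theta+\sigma\nabla Q^\theta+(1-\sigma)\nabla V^\theta\big)\Big] \tag{2}
$$

over all exact selections. If $\nu(A^\theta=\zeta)=0$, dominated convergence shows that this set is $\{\nabla J_\zeta(\theta)\}$. We call $\theta$ **$\epsilon$-stationary for $J_\zeta$** if $\|G\|^2<\epsilon$ for every $G\in\partial J_\zeta(\theta)$.

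This covers the criterion of Tao et al. For a constant ratio $\Lambda$ of the two learning rates, their criterion is $\mathcal F<\epsilon$, where

$$
\mathcal F=\langle\nabla J_{\rm rep}+\nabla J_{\rm ins},\ \nabla J_{\rm rep}+\Lambda\nabla J_{\rm ins}\rangle\le\big\|\nabla J_{\rm rep}+\tfrac{1+\Lambda}2\nabla J_{\rm ins}\big\|^2 .
$$

It therefore suffices to take $\lambda=(1+\Lambda)/2$.

## 4. The RETOUCH Algorithm

The algorithm works on a buffer of $n$ independent teacher transitions $z=(x,r,s')$, with $x\sim\nu$ and rewards from the target task. We write $\mathbb E_n$ for the buffer average.

### 4.1. Critic: Values and Gradients from Teacher Samples

As in the analysis of REPAINT, $Q^\theta(x)=\varphi(x)^\top\xi(\theta)$ for known features $\varphi$. Let $\Xi$ be the Jacobian of $\xi$, and put

$$
\varphi_\theta(s)=\sum_a\pi_\theta(a|s)\varphi(s,a),\qquad D_\theta(s)=\sum_a\nabla\pi_\theta(a|s)\varphi(s,a)^\top .
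$$

Then

$$
Q^\theta=\varphi^\top\xi,\quad V^\theta=\varphi_\theta^\top\xi,\quad \nabla Q^\theta=\Xi^\top\varphi,\quad \nabla V^\theta=D_\theta\xi+\Xi^\top\varphi_\theta. \tag{3}
$$

An *instrument* is a vector-valued map $\chi$, with $\|\chi\|\le1$, for which

$$
M_\theta=\mathbb E\big[\chi(x)(\varphi(x)-\gamma\varphi_\theta(s'))^\top\big]
$$

satisfies $\|M_\theta v\|\ge\kappa\|v\|$ for all $\theta,v$ and some $\kappa>0$. Lemma A.1 shows that an instrument always exists. With $\hat M_\theta$ the buffer version of $M_\theta$ and $\dagger$ the pseudoinverse, the critic is

$$
\hat\xi=\hat M_\theta^\dagger\,\mathbb E_n[\chi(x)r],\qquad
\hat\Xi=\gamma\hat M_\theta^\dagger\,\mathbb E_n\big[\chi(x)(D_\theta(s')\hat\xi)^\top\big]. \tag{4}
$$

### 4.2. Actor: Optimistic Selection and a Movable Threshold

Given a requested threshold $\zeta_0$ and a scale $\tau\ge0$, add one coordinate to the parameter:

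$$
q=(\theta,\vartheta),\qquad \zeta=\zeta_0+\tau\vartheta,\qquad \Phi(q)=J_\zeta(\theta)-\vartheta^2/2 .
$$

The choice $\tau=0$ keeps the threshold fixed. With $P$ the transition kernel, we have $\mu=(1-\gamma)\mu_0+\gamma\nu P$, so $J_{\rm rep}=\mathbb E[V^\theta(s)-\gamma V^\theta(s')]$. Hence $\Phi(q)=\mathbb E[f_q+Y_q^+]$, where

$$
f_q=(1+\lambda)V^\theta(s)-\gamma V^\theta(s')+\lambda\zeta-\vartheta^2/2,\qquad X_q=A^\theta(x)-\zeta,\qquad Y_q=\lambda\rho_\theta X_q .
$$

The gradients of $f_q$ and $Y_q$ in $q$ are

$$
U_q=\big((1+\lambda)\nabla V^\theta(s)-\gamma\nabla V^\theta(s'),\ \lambda\tau-\vartheta\big),\qquad
W_q=\lambda\rho_\theta\big(X_q\psi_\theta+\nabla A^\theta,\ -\tau\big).
$$

Substituting (4) into (3) gives estimates $\hat X_i,\hat U_i,\hat W_i$ for sample $i$.

Fix a tolerance $u>0$. A choice $\sigma\in\{0,1\}^n$ is *admissible* if it keeps every sample with $\hat X_i>u$ and drops every sample with $\hat X_i<-u$. The other samples are *undecided*. Define

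$$
g(\sigma)=\frac1n\sum_i(\hat U_i+\sigma_i\hat W_i),\qquad
\hat R=\max_{\sigma\text{ admissible}}\|g(\sigma)\|,\qquad
\hat m=\mathbb E_n\big[\rho_\theta\mathbf 1\{|\hat X|\le u\}\big].
$$

> **Algorithm 1: RETOUCH**
>
> Collect a teacher buffer and set $q_0=(\theta_0,0)$. For $k=0,1,\dots,K$:
>
> 1. Fit the critic (4) at $\theta_k$.
> 2. Choose an admissible $\sigma$ such that $g_k=g(\sigma)$ has $\|g_k\|\ge\hat R/2$.
> 3. If $\|g_k\|\le\sqrt\epsilon/4$, return $\theta_k$ and $\zeta=\zeta_0+\tau\vartheta_k$.
> 4. Set $q_{k+1}=q_k+\eta\,g_k/\|g_k\|$.
>
> In the *fresh-buffer variant*, a new buffer is collected at every iteration.

Step 2 takes randomized polynomial time (Section A.3).

**Related work on the ingredients.** The critic combines instrumental-variable temporal differences (Bradtke & Barto, 1996) with a gradient critic (Ni et al., 2022; Tosatto et al., 2022). Our instrument uses the stability of aggregation, as do Gordon (1995) and Xie & Jiang (2021). Examining all nearly active pieces of a maximum is an idea of Pang et al. (2017) for deterministic problems. The margin condition below, and the loss bound of order $u^{1+\alpha}$ that it gives, come from classification (Audibert & Tsybakov, 2007).

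### 4.3. Discussion

Trusting the critic on the undecided samples can cause a gradient error of order $\hat m$, which need not be small. Step 2 avoids this. If even the longest admissible gradient is short, then so is the true gradient. Otherwise a step gains order $\epsilon$, while wrong decisions cost only order $u\hat m$ in objective value.

The movable threshold controls this cost without any assumption on the distribution of advantages. Keeping or dropping all undecided samples changes the last coordinate of $g$ by $\lambda\tau\hat m$. A large undecided mass therefore supplies its own direction of ascent.

## 5. Theoretical Analysis of RETOUCH

The assumptions and the proof of Theorem 1 are in Appendix A. Theorem 2 is proved in Appendix B, and the two propositions in Appendix C.

### 5.1. Convergence Results

We say that $\zeta_0$ has *margin exponent* $\alpha\in[0,1]$ if, for some $M_0\ge1$,

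$$
\nu\big(|A^\theta-\zeta_0|\le t\big)\le M_0t^\alpha\qquad\text{for all }\theta\text{ and }t>0. \tag{5}
$$

This always holds with $\alpha=0$. It holds with $\alpha=1$ when the advantages have uniformly bounded densities, and also in the unselected case $\zeta_0=-2H$.

Let $N_\epsilon$ count all transitions, including those used by the critic, and put $d_\epsilon=\min\{d,1/\epsilon\}$.

**Theorem 1.** *Suppose Assumptions A.1–A.3 hold, $|\zeta_0|\le2H$, and $\epsilon,\delta\in(0,1)$. With the parameters of Section A.3, Algorithm 1 returns, with probability at least $1-\delta$, a pair $(\theta,\zeta)$ such that $\theta$ is $\epsilon$-stationary for $J_\zeta$. It makes $K_\epsilon=O(\epsilon^{-1})$ actor updates, and can be run in either of two ways.*

*(i) Movable threshold. For any prescribed $\omega\in[\epsilon,1]$,*

$$
|\zeta-\zeta_0|\le\omega\qquad\text{and}\qquad N_\epsilon=\tilde O\Big(\frac{d_\epsilon}{\omega\epsilon}\Big).
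$$

*(ii) Fixed threshold. Under (5),*

$$
\zeta=\zeta_0\qquad\text{and}\qquad N_\epsilon=\tilde O\big(d_\epsilon\,\epsilon^{-2/(1+\alpha)}\big).
$$

*The hidden constants are polynomial in $B,L,H,\lambda,1/b_{\min},1/\kappa$ and, in (ii), $M_0$.*

Here $B$ and $L$ bound the score and its Lipschitz constant, and $b_{\min}$ bounds the teacher's probabilities from below.

The lower bounds allow the learner to know everything except the reward distribution, and to query a simulator adaptively at any state-action pair.

**Theorem 2.** *Let $d=1$, $\gamma=1/2$, $\lambda=1$, $\zeta_0=0$ and $\epsilon\le2^{-20}$. There is an absolute constant $c>0$ with the following property. In each case below there are two tasks satisfying Assumptions A.1–A.3, with $B,L,b_{\min},\kappa$ independent of $\epsilon$ and $\omega$. Any learner that makes at most $N$ queries and returns an $\epsilon$-stationary point with probability at least $3/4$ on each task obeys the stated bound.*

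*(i) If it may choose any threshold with $|\zeta|\le\omega$, where $0\le\omega\le1/8$, then $N\ge c/(\epsilon\max\{\omega,\epsilon\})$.*

*(ii) If $\zeta=0$ and $\alpha\in(0,1]$, the tasks satisfy (5) with $M_0=4$, and $N\ge c\,\epsilon^{-2/(1+\alpha)}$.*

Thus, in fixed dimension, selection at a rigid threshold raises the worst-case cost from $\tilde O(\epsilon^{-1})$ to $\tilde\Theta(\epsilon^{-2})$. Any constant freedom in the threshold removes this increase.

### 5.2. Selected Gradient *vs.* Semi-gradient

The proof of Tao et al. treats the mean of their off-policy estimator, $\mathbb E_\nu[\rho_\theta Q^\theta\psi_\theta]$, as the gradient of a bounded objective. This mean omits the derivative of $Q^\theta$. Such semi-gradients are known to be biased (Imani et al., 2018). Here they can also lack approximate zeros altogether.

**Proposition 3.** *Let $h(\theta)$ be either $\mathbb E_\nu[\rho_\theta Q^\theta\psi_\theta]$ or its selected version $\mathbb E_\nu[\rho_\theta(A^\theta)^+\psi_\theta]$. There is a four-state task satisfying Assumptions A.1–A.3 on which $\nabla J_{\rm rep}+h$ is a nonzero constant.*

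So if $\nabla J_{\rm ins}$ is read as the mean of the estimator, $K_\epsilon$ can be infinite even with an exact critic. This is why we use the full gradient (2).

Selection also need not bias the student away from the target task.

**Proposition 4.** *Under Assumptions A.1–A.3, let $\pi_\theta(a|s)\propto\exp(\theta^\top\varphi(s,a))$ and $\zeta\ge0$. For every $\lambda>0$ and $G\in\partial J_\zeta(\theta)$, we have $\|\nabla J_{\rm rep}(\theta)\|^2\le B^2\|G\|/\kappa$.*

## 6. Summary and Future Work

We have determined the sample complexity of advantage-based experience selection as a function of the accuracy, the freedom in the threshold, and the margin exponent. Table 1 compares the bounds.

**Table 1.** Total samples for squared gradient norm $\epsilon$, in fixed dimension.

| Result | Selection | Samples |
|---|---|---|
| Tao et al. (2021), as stated, counting critic updates | none | $O(\epsilon^{-\max\{4,2/b\}})$ |
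| Paczolay et al. (2026) | none | $O(\epsilon^{-3/2})$ |
| Ni et al. (2022), with Bellman completeness | none | $\tilde O(\epsilon^{-1})$ |
| Theorems 1 and 2 | exact, threshold within $\omega\in[\epsilon,1/8]$ | $\tilde\Theta(1/(\omega\epsilon))$ |
| Theorems 1 and 2 | exact, fixed threshold | $\tilde\Theta(\epsilon^{-2/(1+\alpha)})$ |

Several limitations remain. RETOUCH is a different algorithm from REPAINT, and we report no experiments. It takes an instrument and bounds on the problem constants as inputs, and $\kappa$ can be exponentially small in the feature dimension. We have not shown that the factor $d_\epsilon$ is necessary. Without selection, variance reduction gives a better bound when $d\gg\epsilon^{-1/2}$.

A kept sample has weight $A^\theta-\zeta$ in (2), which matches REPAINT's weight at $\zeta=0$. Like the original theorem, ours assumes independent samples and omits PPO clipping. Removing these two restrictions is a natural next step.

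## A. Convergence Rate and Sample Complexity for RETOUCH

### A.1. Assumptions and Regularity

The following conditions are taken from Appendix E of Tao et al. (2021), with rewards and features normalized. Their assumption on the critic's rate is not needed.

**Assumption A.1.** For every $x$, the score $\psi_\theta(x)$ has norm at most $B$ and is $L$-Lipschitz in $\theta$.

**Assumption A.2.** The teacher satisfies $\pi_T(a|s)\ge b_{\min}>0$, and its transitions are sampled independently with $x\sim\nu$.

**Assumption A.3.** There are known features $\varphi(x)\in\mathbb R^p$, with $\|\varphi\|\le1$, such that $Q^\theta=\varphi^\top\xi(\theta)$ for every $\theta$.

We may assume that $\Sigma=\mathbb E_\nu\varphi\varphi^\top$ is nonsingular. Indeed, projecting $\varphi$ onto the range of $\Sigma$ changes it only on a $\mu$-null set of states. Since $\gamma\nu P\le\mu$, such states almost surely occur neither as $s$ nor as $s'$, and we ignore them. Matrix norms are Frobenius norms unless marked otherwise.

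**Lemma A.1.** *An instrument exists. It and its constant $\kappa$ can be chosen to depend only on $\varphi$, $\nu$ and $\gamma$.*

*Proof.* Let $\ell>0$ be the least eigenvalue of $\Sigma$. Partition the unit ball of $\mathbb R^p$ into finitely many cells of diameter at most $(1-\gamma)\sqrt\ell/2$. Let $\chi(x)$ be the indicator vector of the cell containing $\varphi(x)$. Let $\nu_*$ be the smallest positive probability of a cell.

Fix a unit vector $v$, and put $S=\|\varphi^\top v\|_{L^\infty(\nu)}\ge\sqrt\ell$. On some cell of positive probability, the essential supremum of $|\varphi^\top v|$ equals $S$. After possibly replacing $v$ by $-v$, we have $\varphi^\top v\ge S-(1-\gamma)S/2$ throughout that cell.

Since $\gamma\nu P\le\mu$ and $\pi_T\ge b_{\min}$, almost surely $|\varphi(s',a')^\top v|\le S$ for all $a'$. Thus $|\varphi_\theta(s')^\top v|\le S$ for all $\theta$. The coordinate of $M_\theta v$ belonging to this cell is therefore at least $\nu_*(1-\gamma)S/2$. Take $\kappa=\nu_*(1-\gamma)\sqrt\ell/2$. ∎

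Any other instrument can be used instead. In particular, $\chi=\varphi$ works whenever the usual temporal-difference matrix is uniformly invertible.

From now on, $0\le\tau\le1/(1+\lambda)$ and $\mathcal D=\{q:|\vartheta|\le4+\lambda H\}$. The constants $C,C_1,C_2\ge1$ are polynomial in $B,L,H,\lambda,1/b_{\min},1/\kappa$.

**Lemma A.2.** *Let $c_r=\mathbb E[\chi r]$ and $\Gamma_\theta=\gamma\mathbb E[\chi(D_\theta(s')\xi(\theta))^\top]$. Then*

$$
M_\theta\xi=c_r,\qquad M_\theta\Xi=\Gamma_\theta. \tag{6}
$$

*On $\mathcal D$, the functions $X_q,U_q,W_q$ and the integrands of $M_\theta,\Gamma_\theta$ are bounded by $C_1$ and $C_1$-Lipschitz in $q$, uniformly in $z$.*

*Proof.* We have $\|\varphi_\theta\|\le1$ and $\|D_\theta\|\le B$. The Jacobian of $\varphi_\theta$ is $D_\theta^\top$, and $D_\theta$ is $(B^2+L)$-Lipschitz.

Multiplying the Bellman equation by $\chi$ and averaging gives the first identity. Since $M_\theta$ has full column rank, $\xi=M_\theta^\dagger c_r$ is continuously differentiable. Differentiating gives the second identity. Hence $\|\xi\|\le1/\kappa$ and $\|\Xi\|\le B/\kappa^2$.

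If $M_\theta Z=T$ and $M_{\theta'}Z'=T'$, then

$$
\|Z-Z'\|\le\kappa^{-1}\big(\|T-T'\|+\|M_\theta-M_{\theta'}\|\,\|Z'\|\big).
$$

Applied to (6), this shows first that $\xi$ is Lipschitz and then that $\Xi$ is. Also, $\rho_\theta\le1/b_{\min}$ and $\rho_\theta$ is $B/b_{\min}$-Lipschitz. By (3), every function in the statement is a sum of products of these bounded Lipschitz quantities, $\psi_\theta$, and affine functions of $\vartheta$. ∎

### A.2. An Approximate Ascent Lemma

We use one standard concentration bound. Suppose $\|Z(z)\|\le C$, and each $\phi_z:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\phi_z(0)=0$. With probability at least $1-\delta$,

$$
\sup_{\|w\|\le1}\big|(\mathbb E_n-\mathbb E)\,\phi_z(w^\top Z(z))\big|\le\frac{C\big(4+\sqrt{2\log(1/\delta)}\big)}{\sqrt n}. \tag{7}
$$

Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expectation of the left side by $4C/\sqrt n$. The bounded-differences inequality gives the other term. Taking $\phi_z$ to be the identity covers vector and matrix means.

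Let $\partial\Phi(q)$ be the set of vectors $\mathbb E[U_q+\sigma W_q]$ over exact selections $\sigma$. Their $\theta$-components are exactly the vectors (2).

**Lemma A.3.** *Fix $q'\in\mathcal D$ and $u,\eta,\delta\in(0,1]$, and let $n\ge C_2u^{-2}\log(2/\delta)$. With probability at least $1-\delta$, the following hold at every $q\in\mathcal D$ with $\|q-q'\|\le u\eta/C_2$.*

*(a) Every $G\in\partial\Phi(q)$ satisfies $\|G\|\le\hat R+u$.*

*(b) For every admissible $\sigma$ and every unit vector $w$ with $q+\eta w\in\mathcal D$,*

$$
\Phi(q+\eta w)-\Phi(q)\ge\eta\,w^\top g(\sigma)-\eta u-C_1\eta^2-2\lambda u\hat m .
$$

*(c) $\hat m\le b_{\min}^{-1}\big(\nu(|X_q|\le2u)+u\big)$.*

*Proof.* Define

$$
\phi_1(X,t)=t\,\mathbf 1\{X>u/2\}+t^+\mathbf 1\{|X|\le u/2\},\qquad
\phi_2(Y,t)=\frac{(Y+\eta t)^+-Y^+}{\eta}.
$$

Both are 1-Lipschitz in $t$ and vanish at $t=0$. Moreover, $\phi_2$ is $1/\eta$-Lipschitz in $Y$.

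Put $e=u/C$ for a large constant $C$. By (7), if $C_2$ is large enough, then with probability at least $1-\delta$ the following buffer averages at $q'$ are within $e$ of their means:

- those defining $M_{\theta'}$, $c_r$ and $\Gamma_{\theta'}$;
- those of $U_{q'}$ and $\mathbf 1\{|X_{q'}|\le3u/2\}$;
- those of $\phi_1(X_{q'},w^\top W_{q'})$ and $\phi_2(Y_{q'},w^\top W_{q'})$, uniformly over $\|w\|\le1$.

Work on this event and let $\|q-q'\|\le e\eta$. By Lemma A.2, the buffer averages $\hat M_\theta,\hat c_r,\hat\Gamma_\theta$ have errors at most $(1+2C_1)e$, which is at most $\kappa/2$ for large $C$. Here $\hat\Gamma_\theta$ uses the true $\xi(\theta)$. Thus $\hat M_\theta$ has full column rank, $\|\hat M_\theta^\dagger\|_{\rm op}\le2/\kappa$, and (4) and (6) give

$$
\begin{aligned}
\hat\xi-\xi&=\hat M_\theta^\dagger\big[\hat c_r-c_r-(\hat M_\theta-M_\theta)\xi\big],\\
\hat\Xi-\Xi&=\hat M_\theta^\dagger\Big[\hat\Gamma_\theta-\Gamma_\theta-(\hat M_\theta-M_\theta)\Xi+\gamma\mathbb E_n\big[\chi(D_\theta(\hat\xi-\xi))^\top\big]\Big].
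\end{aligned}
$$

Both errors are $O(e)$. The estimates $\hat X,\hat U,\hat W$ are affine in $(\hat\xi,\hat\Xi)$ with bounded coefficients. So we can fix $C\ge10$ such that, for every $z$:

- the true value at $q'$, the true value at $q$ and the estimate at $q$ of each of $X,U,W$ are pairwise within $u/10$;
- $|Y_q-Y_{q'}|\le u\eta/10$.

*(a)* Let $G=\mathbb E[U_q+\sigma W_q]$ and let $w$ be a unit vector. The exact selection $\sigma$ equals $1$ where $X_{q'}>u/2$ and $0$ where $X_{q'}<-u/2$. Therefore

$$
\begin{aligned}
w^\top G&\le\mathbb E\big[w^\top U_{q'}+\phi_1(X_{q'},w^\top W_{q'})\big]+\tfrac{2u}{10}\\
&\le\mathbb E_n\big[w^\top U_{q'}+\phi_1(X_{q'},w^\top W_{q'})\big]+\tfrac{4u}{10}.
\end{aligned}
$$

On the buffer, the value of $\phi_1$ is $\sigma_i'\,w^\top W_{q'}(z_i)$ for some $\sigma'\in\{0,1\}^n$ that equals $1$ where $X_{q'}>u/2$ and $0$ where $X_{q'}<-u/2$. Such a $\sigma'$ is admissible. Hence $w^\top G\le w^\top g(\sigma')+6u/10\le\hat R+u$.

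*(b)* Put $T_q=w^\top U_q+\phi_2(Y_q,w^\top W_q)$. The gradients of $f_q$ and $Y_q$ are $C_1$-Lipschitz, and the positive part is 1-Lipschitz. So

$$
\Phi(q+\eta w)-\Phi(q)\ge\eta\,\mathbb ET_q-C_1\eta^2 .
$$

We have $|T_q-T_{q'}|\le3u/10$ and $|(\mathbb E_n-\mathbb E)T_{q'}|\le2u/10$. Thus $\mathbb ET_q\ge\mathbb E_nT_q-8u/10$. For $\sigma_i\in\{0,1\}$,

$$
\phi_2(Y,t)\ge\sigma_it-(Y^+-\sigma_iY)/\eta .
$$

On a decided sample, the critic has the correct sign, so $Y_q^+-\sigma_iY_q=0$. On an undecided sample, this quantity is at most $|Y_q|\le2\lambda u\rho_\theta$. Consequently

$$
\mathbb E_nT_q\ge w^\top g(\sigma)-2u/10-2\lambda u\hat m/\eta .
$$

Combining these bounds proves (b).

*(c)* The inequality $|\hat X|\le u$ implies $|X_{q'}|\le3u/2$, which implies $|X_q|\le2u$. Apply the concentration of the middle event and $\rho_\theta\le1/b_{\min}$. ∎

### A.3. Proof of Theorem 1

**Parameters.** Set

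$$
\eta=\frac{\sqrt\epsilon}{16C_1},\qquad K=\Big\lceil\frac{256C_1(2+\lambda H)}{\epsilon}\Big\rceil .
$$

In the two cases of the theorem, take

$$
\text{(i)}\quad\tau=\frac{\sqrt\omega}{1+\lambda},\ \ u=\frac{\tau\eta}{32};\qquad\qquad
\text{(ii)}\quad\tau=0,\ \ u=\min\Big\{\frac{\sqrt\epsilon}{16},\Big(\frac{b_{\min}\epsilon}{1536\,C_1\lambda M_0}\Big)^{\frac1{1+\alpha}}\Big\}.
$$

In both cases $u\le\sqrt\epsilon/16$.

**Sample size.** The iterates $q_0,\dots,q_K$ lie within distance $K\eta$ of $q_0$. The intersection of this ball with $\mathcal D$ has a $(u\eta/C_2)$-net of size at most $(1+2KC_2/u)^{d+1}$. By a union bound, one buffer of size $\tilde O(d/u^2)$ makes the conclusions of Lemma A.3 hold throughout this set, with probability at least $1-\delta/2$.

In the fresh-buffer variant, apply the lemma conditionally on the past, with $q'=q_k$, whenever $q_k\in\mathcal D$. The same success probability then costs $\tilde O(K/u^2)$ transitions. Using the cheaper variant gives $N_\epsilon=\tilde O(d_\epsilon/u^2)$, which is the claimed bound in both cases.

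**Implementing Step 2.** Put $v_i=\hat W_i/(2n)$ for each undecided sample. The admissible gradients are $v_0+\sum_i\pm v_i$, for a fixed vector $v_0$. Flipping all signs preserves the norm, so $\hat R^2$ is the maximum of $\|\sum_{i\ge0}\varepsilon_iv_i\|^2$ over $\varepsilon_i=\pm1$. This is a positive semidefinite quadratic form.

Nesterov (1998) proved that, for such a form, random hyperplane rounding of a solution of the semidefinite relaxation retains at least a fraction $2/\pi$ of its value in expectation. Solving the relaxation to constant relative accuracy gives expectation at least $\hat R^2/2$. No rounding exceeds $\hat R^2$, so each reaches $\hat R^2/4$ with probability at least $1/3$. With $O(\log(K/\delta))$ roundings per iteration, Step 2 always succeeds with probability at least $1-\delta/2$.

Assume from now on that both good events occur.

**Range of the potential.** For fixed $\zeta$, the values of $J_\zeta$ lie in an interval of length $1+\lambda H$. Also, $J_\zeta$ is $\lambda$-Lipschitz in $\zeta$, and $\lambda\tau\le1$. Hence

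$$
\Phi(q)-\Phi(q_0)\le1+\lambda H+|\vartheta|-\vartheta^2/2\le2+\lambda H. \tag{8}
$$

In particular, $\Phi(q)\ge\Phi(q_0)$ implies $|\vartheta|\le3+\lambda H$. The ascent proved next therefore shows, by induction, that every step starts and ends in $\mathcal D$.

**Ascent.** Suppose the algorithm does not stop at iteration $k$, so $\|g_k\|>\sqrt\epsilon/4$. We claim that

$$
2\lambda u\hat m\le\eta\|g_k\|/4. \tag{9}
$$

In case (i), compare keeping all undecided samples with dropping them all. The two admissible gradients differ by $\lambda\tau\hat m$ in the last coordinate. Thus $\lambda\tau\hat m\le2\hat R\le4\|g_k\|$, and (9) follows from $u=\tau\eta/32$.

In case (ii), Lemma A.3(c) and (5) give $\hat m\le3M_0u^\alpha/b_{\min}$. Thus $2\lambda u\hat m\le\epsilon/(256C_1)=\eta\sqrt\epsilon/16$, which again gives (9).

Both $u$ and $C_1\eta$ are at most $\|g_k\|/4$. Lemma A.3(b), with $w=g_k/\|g_k\|$, now yields

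$$
\Phi(q_{k+1})-\Phi(q_k)\ge\frac{\eta\|g_k\|}4>\frac{\epsilon}{256C_1}.
$$

By (8), the algorithm stops after at most $K$ updates.

**The returned point.** At termination, $\hat R\le\sqrt\epsilon/2$. Lemma A.3(a) gives $\|G\|<\sqrt\epsilon$ for every $G\in\partial\Phi(q)$. Taking $\theta$-components shows that $\theta$ is $\epsilon$-stationary for $J_\zeta$.

In case (ii), $\zeta=\zeta_0$. In case (i), the last coordinate of $G$ is $\lambda\tau(1-\mathbb E[\rho_\theta\sigma])-\vartheta$, and $\mathbb E[\rho_\theta\sigma]\in[0,1]$. Since $\epsilon\le\omega$,

$$
|\zeta-\zeta_0|=\tau|\vartheta|\le\lambda\tau^2+\tau\sqrt\epsilon\le\omega\Big(\frac{\lambda}{(1+\lambda)^2}+\frac1{1+\lambda}\Big)\le\omega. \qquad∎
$$

### A.4. Extension: Including Distillation

Theorem 1 remains valid if $J_{\rm rep}$ includes a cross-entropy penalty with constant weight $\beta$ on the teacher's states. Up to a constant, this adds $\beta\log\rho_\theta(x)$ to $f_q$. Its gradient $\beta\psi_\theta$ is known, bounded and Lipschitz. Its mean is $-\beta\,\mathbb E_\mu{\rm KL}(\pi_T\|\pi_\theta)\le0$.

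It therefore suffices to add $\beta\,\mathbb E_\mu{\rm KL}(\pi_T\|\pi_{\theta_0})$, assumed finite, to $\lambda H$ in $\mathcal D$, $K$ and (8). The constants then depend on this quantity and on $\beta$.

## B. Lower Bounds

We construct two tasks that are hard to distinguish and have no common $\epsilon$-stationary point.

In case (i) of Theorem 2, enlarging $\omega$ only helps the learner, so we replace it by $\max\{\omega,2^{17}\epsilon\}\le1/8$. Then set $\alpha=1$ and $\varsigma=8\omega$. In case (ii), set $\varsigma=1$. Define

$$
\Delta=(2^{16}\epsilon\,\varsigma^\alpha)^{1/(1+\alpha)},\qquad m=(\Delta/\varsigma)^\alpha,\qquad h=\sqrt{\Delta/m},\qquad v=\sqrt{\Delta m}=256\sqrt\epsilon .
$$

In both cases $\Delta\le\varsigma/3$, $h\le1$ and $v\le1/4$. Also $hm=v$ and $hv=\Delta$.

**The tasks.** The actions are $\pm1$ and the teacher is uniform. The states are $s_0,s_+,s_-,\bot$ and the points $y\in[-1,1]$. With probability $1/2$ the initial state is $s_0$. Otherwise it is a symmetric random $y$ with $\Pr(|y|\le t)=t^\alpha$ for $t\in[0,1]$.

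At $y$, action $a$ leads to $s_a$ and gives a Bernoulli reward with mean

$$
\tfrac12+\tfrac a4(\varsigma y+\iota\Delta).
$$

The unknown sign $\iota=\pm1$ identifies the task. At the other four states, the reward is $\mathbf 1\{a=1\}$ and the next state is $\bot$.

The student is uniform at $y$ and at $\bot$. Elsewhere,

$$
\pi_\theta(1|s_0)=p_0=\tfrac12+\tfrac14\cos\theta,\qquad \pi_\theta(1|s_\pm)=p_\pm=\tfrac12\pm\tfrac h4\sin\theta .
$$

The value $V^\theta(y)$ does not depend on $\theta$ or $y$, and

$$
A^\theta(y,a)=\tfrac a4(\varsigma y+t_\iota),\qquad t_\iota=\iota\Delta+\tfrac h2\sin\theta .
$$

At every other state, action $1$ has advantage at least $1/4$ and action $-1$ has advantage at most $-1/4$.

**The assumptions.** We can take $B=1$, $L=2$ and $b_{\min}=1/2$. Treat all the points $y$ as one class of states. As features, use the ten indicators of class-action pairs and the function $ay$ on that class, all divided by $\sqrt2$. These realize every $Q^\theta$. Neither the features nor $\nu$ depend on $\epsilon$, $\omega$ or $\iota$, so by Lemma A.1 neither does $\kappa$.

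The teacher gives mass $1/4$ to $s_0$, mass $1/4$ to the class of points $y$, and mass $1/16$ to each of $s_\pm$. In case (ii), for $t<1/4$, the event $|A^\theta|\le t$ confines $y$ to an interval of length $8t$. Its $\nu$-probability is at most $(8t)^\alpha/4$. For $t\ge1/4$, we have $4t^\alpha\ge1$. Hence (5) holds with $M_0=4$.

**The gradient.** For $|\zeta|\le1/8$, and up to terms independent of $\theta$, (1) gives

$$
J_\zeta=\tfrac14\big[(3-\zeta)p_0-p_0^2\big]-\tfrac{h^2}{128}\sin^2\theta+\tfrac18\,\mathbb E_y\sum_{a=\pm1}\Big(\tfrac a4(\varsigma y+t_\iota)-\zeta\Big)^+ .
$$

The law of $y$ has no atoms, so this is differentiable, with

$$
64J_\zeta'(\theta)=-k(\theta)\sin\theta+h\cos\theta\;S(t_\iota), \tag{10}
$$

where

$$
k(\theta)=8-4\zeta-(2-h^2)\cos\theta\ge5,\qquad S(t)=\operatorname{sgn}(t)\Pr\big(|\varsigma y-4\zeta|<|t|\big).
$$

For every permitted threshold, $|S(t)|\le(|t|/\varsigma)^\alpha$, with equality when $|t|\le\varsigma/2$. In case (i) this holds because $y$ is uniform and $|4\zeta|\le\varsigma/2$. In case (ii) it follows from the definition of the law of $y$.

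**No output succeeds on both tasks.** First suppose $|\sin\theta|=\varrho v$ with $\varrho>1$. Then $|t_\iota|\le\frac32\varrho\Delta$, so $h|S(t_\iota)|\le\frac32\varrho v$. By (10), $|64J_\zeta'|>v$ on both tasks.

Next suppose $|\sin\theta|\le v$. Then $|\cos\theta|\ge1/2$ and $\Delta/2\le\iota t_\iota\le3\Delta/2\le\varsigma/2$. Hence $S(t_+)-S(t_-)\ge m$. The two values of (10) differ by at least $hm/2=v/2$, so one has absolute value at least $v/4$.

In either case, $|J_\zeta'(\theta)|\ge v/256=\sqrt\epsilon$ on at least one task.

**Testing.** The two success events are disjoint and each has probability at least $3/4$ on its own task. So the two laws of the learner's transcript are at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

The tasks differ only in Bernoulli means that lie in $[1/6,5/6]$ and are $\Delta/2$ apart. One query therefore contributes at most $(\Delta/2)^2/(5/36)\le2\Delta^2$ to the divergence. The chain rule gives $N\ge1/(4\Delta^2)$. Substituting the value of $\Delta$ proves both parts of Theorem 2. ∎

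## C. Proofs of the Propositions

**Proof of Proposition 3.** Take $\gamma=1/2$, actions $\{0,1\}$, a uniform teacher and tabular features. The states are $s_1,s_2,s_3$ and an absorbing state with zero reward. The initial state is uniform on $\{s_1,s_3\}$.

At $s_1$ the reward is zero, action $1$ leads to $s_2$, and action $0$ leads to the absorbing state. At $s_2$ and $s_3$ the reward equals the action, and the next state is absorbing.

Write $p_i=\pi_\theta(1|s_i)$ with $\theta\in\mathbb R$. Then $J_{\rm rep}=p_1p_2/8+p_3/4$. The teacher's masses on $s_1,s_2,s_3$ are $1/4,1/16,1/4$, and the gaps between the two action values are $p_2/2,1,1$. Put $\phi(p)=p$ without selection and $\phi(p)=p-p^2/2$ with selection. In both cases,

$$
h(\theta)=\tfrac18p_2\,\frac{d\phi(p_1)}{d\theta}+\tfrac1{16}\frac{d\phi(p_2)}{d\theta}+\tfrac14\frac{d\phi(p_3)}{d\theta}.
$$

For small $c>0$, define $p_1,p_2$ by $\phi(p_1)=\phi(1/2)+c\sin\theta$ and $p_2=1/2+c\cos\theta$. Then

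$$
J_{\rm rep}'+h=\frac{c^2}{16}+\frac d{d\theta}\Big[\frac{p_1p_2}8+\frac{\phi(p_2)}{16}+\frac{c\sin\theta}{16}+\frac{c^2\sin2\theta}{32}+\frac{p_3+\phi(p_3)}4\Big].
$$

Both $\phi$ and $p\mapsto p+\phi(p)$ have smooth inverses near $p=1/2$. For small $c$, we can therefore choose $p_3(\theta)$ so that the bracket always equals its value at $c=0$, $p_3=1/2$. All three probabilities are smooth, periodic and close to $1/2$, so Assumption A.1 holds. Finally, $J_{\rm rep}'+h\equiv c^2/16$. ∎

**Proof of Proposition 4.** Here $\psi_\theta=\varphi-\varphi_\theta$, so $A^\theta=\xi^\top\psi_\theta$ with $\xi=\xi(\theta)$. The policy gradient formula gives

$$
\xi^\top\nabla V^\theta(s)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[A^\theta(s_t,a_t)^2\mid s_0=s\big]\ge0 .
$$

Since $\nabla Q^\theta=\gamma P\nabla V^\theta$, also $\xi^\top\nabla Q^\theta\ge0$. For $\zeta\ge0$, every exact selection satisfies $\sigma(A^\theta-\zeta)A^\theta\ge0$. Hence (2) gives

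$$
\xi^\top G\ge\xi^\top\nabla J_{\rm rep}=\mathbb E_\theta[(A^\theta)^2],
$$

where $\mathbb E_\theta$ is over the student's normalized discounted state-action distribution. Since $\nabla J_{\rm rep}=\mathbb E_\theta[A^\theta\psi_\theta]$ and $\|\xi\|\le1/\kappa$,

$$
\|\nabla J_{\rm rep}\|^2\le B^2\,\mathbb E_\theta[(A^\theta)^2]\le B^2\|G\|/\kappa. \qquad∎
$$
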